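# RISING-THRESHOLD FILTERING: SAMPLING AN INTERVENTION EXACTLY AT ITS LEAST DROP RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fine-tuning, steering and reweighting can make an LLM succeed more often, but have been reported to drop nearly all of the base model's successful generations. Token filters drop fewer, but appear far less expressive. We show that one random number per generation closes this gap in expressiveness. Our decoder, *rising-threshold filtering* (RTF), draws a uniform threshold, updates it deterministically, and masks the candidates whose prefix likelihood ratio does not exceed it. RTF samples exactly from any policy supported on the base model's candidate tokens, and, with an added exit rule, from any policy. Among all mixtures of policies with the same output distribution, it keeps every base generation with the largest possible probability. It therefore minimizes the drop rate for all success criteria at once. The minimum has an explicit formula and is at most $2\sqrt{K/p}$ at every generation length, where $K$ is the sequence-level KL divergence from the base model and $p$ is the base success rate. For a prompt with a given base success probability, we then determine the exact worst-case frontier between success, drop rate and every $f$-divergence. Given the exact Q-function, a rising-threshold Q-filter with a random start attains this frontier. In particular, it can sample exactly from the base model conditioned on success with a drop rate below one half.

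## 1 INTRODUCTION

An intervention on a capable LLM should repair its failures and leave its successes alone. Interventions change the weights (Hu et al., 2022), the activations (Rimsky et al., 2024) or the token probabilities (Mudgal et al., 2023), and they typically perturb every decoding step. Anonymous (2026) measure the damage by the *drop rate*, the probability that an intervention rejects a generation on which the base model would have succeeded.

Building on Einbinder et al. (2026), they propose Q-filtered decoding (QFD), which masks the tokens whose probability of leading to success is below a fixed threshold. At each method's largest improvement, they report drop rates of 54–87% for QFD and 96–100% for the best baseline. Their optimality theorem concerns a lower bound on the success probability, under a separate constraint at each state.

This leaves two questions. The first is whether one must choose between the quality of a fine-tuned model and the preservation of a filter. More precisely, what is the least drop rate at which a given output distribution can be produced? The second is how much preservation must be given up for a given gain in success, if the outputs are also to keep the diversity of the base model.

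### Our contribution

We answer the first question on every instance, and the second in the worst case.

In Section 4 we introduce *rising-threshold filtering* (RTF). Theorem 4.1 shows that every policy supported on the base model's candidates is a uniform mixture of hard threshold filters. An exit rule covers all other policies. Theorem 4.2 shows that no mixture of policies with the same output distribution keeps even one base generation with a higher probability. Neither theorem assumes anything about the reward or the accuracy of a learned model.

In Section 5 we bound the least drop rate by the distance between the two output distributions (Theorem 5.1). The general bound is sharp and does not involve the generation length. The least drop rate can tend to zero while the drop rate of ordinary decoding from the same policy tends to one.

In Section 6 we fix a prompt and assume the exact Q-function. Theorem 6.1 identifies the worst-case frontier between success, drop rate and all $f$-divergences, and shows that randomly started Q-filters attain it. We solve for it explicitly when successful outputs may not be distorted at all (Corollary 6.2) and under a KL budget (Corollary 6.3). A fixed threshold can incur a KL divergence linear in the length (Proposition 6.4).

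For a single step, our decomposition is the layer-cake identity behind slice sampling (Neal, 2003), and our threshold update is a form of the boosting equation of Fischer & Ramdas (2024). The closest result on preservation is that of Beiglböck & Zona (2025), for couplings that need not be filters. Appendix A gives the comparison.

## 2 NOTATIONS

Prompts $X$ have a law $\mathcal D$ on a countable set. The vocabulary is finite, and generation ends at `eos` or at a maximum length. A *prefix* $s=(X,y_1,\dots,y_t)$ is a *completion* if generation has ended, and a *state* otherwise. We write $s_i=(X,y_1,\dots,y_i)$, and $sy$ for $s$ followed by the token $y$.

For a policy $\mu$, let $\mu(s):=\prod_{i\le t}\mu(y_i\mid s_{i-1})$, and let $P_\mu$ be the law of the completion $S$ when $X\sim\mathcal D$. The base policy is $\pi$, and its candidate set $\mathcal A(s)$ is the support of $\pi(\cdot\mid s)$. A prefix is *reachable* if $\pi(s)>0$. A policy is *in-support* if it is supported on $\mathcal A(s)$ at every reachable state.

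A reward $r(S)\in\{0,1\}$ marks the successful completions, and $p:=P_\pi(r=1)>0$. The value function is $V(s):=P_\pi(r=1\mid s)$, and the Q-function is $Q(s,y):=V(sy)$.

## 3 PROBLEM SETUP

We use the definitions of Anonymous (2026). The *removed fraction* $\varphi_\mu$ of a policy $\mu$ is given, for $y\in\mathcal A(s)$, by
$$1-\varphi_\mu(y\mid s):=\mu(\mathcal A(s)\mid s)\,\frac{\mu(y\mid s)/\pi(y\mid s)}{\max_{y'\in\mathcal A(s)}\mu(y'\mid s)/\pi(y'\mid s)},\tag{1}$$
and the right side is zero if $\mu(\mathcal A(s)\mid s)=0$. The *keep probability* of a reachable prefix and the *drop rate* are
$$\kappa_\mu(s):=\prod_{i\le t}\big(1-\varphi_\mu(y_i\mid s_{i-1})\big),\qquad \mathrm{DR}(\mu):=1-\mathbb E_\pi[\kappa_\mu(S)\mid r=1].$$
A *hard filter* restricts $\pi(\cdot\mid s)$ to a subset of the candidates and renormalizes. Its keep probability is one if it masks no token of the prefix, and zero otherwise.

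The product in $\kappa_\mu$ describes rejections that are decided independently at each step. We also allow a decoder to draw a seed before it starts.

**Definition 3.1** (Seeded intervention). *A seeded intervention is a measurable family of policies $\mu_\omega$, with a random seed $\omega$ independent of the prompt and of the token draws. Its keep probability is $\mathbb E\,\kappa_{\mu_\omega}(s)$ and its drop rate is $\mathbb E\,\mathrm{DR}(\mu_\omega)$. It implements a policy $\nu$ if $\mathbb E\,\mu_\omega(s)=\nu(s)$ for every prefix $s$.*

All implementations of $\nu$ have the same success rate and the same diversity of outputs. They differ in how much of the base model they keep. Our goals are to:

1. find the implementation of a given $\nu$ with the least drop rate;
2. find the best trade-off between success, drop rate and divergence from $\pi$ when $\nu$ is free.

As a benchmark we also consider *causal couplings*. These read the base model's sampled tokens one at a time, and must emit token $t$ before reading token $t+1$. The keep probability of $s$ is then the probability of copying it. Suppose the output follows $\nu$, and for reachable $s$ let
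$$L(s):=\frac{\nu(s)}{\pi(s)},\qquad m(s):=\min_{0\le i\le t}L(s_i).$$
For seeded interventions and causal couplings alike,
$$\text{keep probability of }s\ \le\ m(s).\tag{2}$$
Indeed, keep probabilities do not increase along a generation, and $\pi(s_i)$ times the keep probability of $s_i$ is at most $\nu(s_i)$. For seeded interventions this holds because the maximum in equation 1 is at least $\mu(\mathcal A(s)\mid s)$. Our worst-case lower bounds use only equation 2, so they hold for both classes.

## 4 RISING-THRESHOLD FILTERING

Fix any policy $\nu$, such as a fine-tuned model. For a reachable state $s$ and $x\ge0$, let
$$g_s(x):=\sum_{y\in\mathcal A(s)}\pi(y\mid s)\min\{x,L(sy)\},\qquad M_s:=\max_{y\in\mathcal A(s)}L(sy).$$
The function $g_s$ is concave and nondecreasing, with $g_s(x)\le x$. It maps $[0,M_s]$ bijectively onto $[0,g_s(M_s)]$, and
$$g_s(M_s)=L(s)\,\nu(\mathcal A(s)\mid s).\tag{3}$$

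For $\ell\in[0,1)$, the policy $\nu_\ell$ starts with the threshold $\tau=\ell$. At a state $s$ it does one of the following.

- **Filter.** If $\tau<g_s(M_s)$, replace $\tau$ by $g_s^{-1}(\tau)$. Then sample from $\pi(\cdot\mid s)$ restricted to $\{y\in\mathcal A(s):L(sy)>\tau\}$.
- **Exit.** Otherwise, sample from $\nu(\cdot\mid s)$ restricted to the complement of $\mathcal A(s)$, and follow $\nu$ from then on.

Until an exit, $\tau<L(s)$ on arrival at each prefix $s$. By equation 3, both cases are therefore well defined, and an in-support $\nu$ never exits. We set $\nu_\ell=\pi$ at states it does not visit. *RTF draws $\ell$ uniformly from $[0,1)$ and decodes with $\nu_\ell$.*

**Theorem 4.1** (Every in-support policy is a mixture of hard filters). *For every policy $\nu$ and every prefix $s$,*
$$\int_0^1\nu_\ell(s)\,d\ell=\nu(s).$$
*If $\nu$ is in-support, every $\nu_\ell$ is a hard filter.*

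Masking alone biases the output, because renormalization inflates the surviving tokens. The update of $\tau$ offsets this exactly, since the derivative of $g_s$ is the normalizing constant. Given the generated prefix $s$, the threshold stays uniform on $[0,L(s))$. The proof is in Appendix B.1.

To describe what RTF keeps, compose the same maps along a reachable prefix:
$$u(s):=g_{s_0}\circ g_{s_1}\circ\cdots\circ g_{s_{t-1}}\big(L(s)\big).\tag{4}$$

**Theorem 4.2** (RTF is uniformly most preserving). *RTF keeps each reachable prefix $s$ with probability $u(s)$. Every seeded intervention that implements $\nu$ keeps $s$ with probability at most $u(s)$. Hence, for every reward, the least drop rate among seeded implementations of $\nu$ is*
$$\mathrm{DR}^\star(\nu)=1-\mathbb E_\pi[u(S)\mid r=1],$$
*and RTF attains it without using the reward.*

The proof is in Appendix B.2. Ordinary decoding is one implementation, so $\mathrm{DR}^\star(\nu)\le\mathrm{DR}(\nu)$. Thus every in-support intervention is matched in success rate, and matched or beaten in drop rate, by a random hard filter.

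For a one-step example, let $\pi$ be uniform on three tokens and $\nu=(\frac12,\frac13,\frac16)$. RTF retains all three tokens with probability $\frac12$, the first two with probability $\frac13$, and the first alone with probability $\frac16$. Its keep probabilities are $(1,\frac56,\frac12)$, against $(1,\frac23,\frac13)$ for ordinary decoding.

Each step of RTF needs the next-token distributions of $\pi$ and $\nu$, and one sort of the candidates to invert $g_s$. It uses no lookahead or backtracking. The value $\mathrm{DR}^\star(\nu)$ can be estimated from labeled base completions by equation 4, without generating from $\nu$.

The next result removes the seed when there are many prompts, and compares filters with causal couplings.

**Proposition 4.3** (Unseeded policies and causal couplings).

*(i) Let $\eta:=(\frac12\sum_x\mathcal D(x)^2)^{1/2}$. One can fix a value $\ell(x)$ for each prompt so that the resulting unseeded policy has success rate within $\eta$ of that of $\nu$, and drop rate within $\eta/p$ of $\mathrm{DR}^\star(\nu)$.*

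*(ii) $1-\mathbb E_\pi u(S)\le2\big(1-\mathbb E_\pi m(S)\big)$.*

By (ii) and equation 2, RTF rejects a base generation, counting successes and failures together, at most twice as often as the best causal coupling. The proof is in Appendix B.3.

## 5 BOUNDING THE LEAST DROP RATE

Equation 4 composes one map per token, and each map can lower the keep probability. Nevertheless, the total loss is controlled by the two output distributions alone. Let $\xi$ be the quantile function of $L(S)$ under $P_\pi$, and let $\beta(a):=\int_0^a\xi$. This is the Neyman–Pearson curve: the least $P_\nu$-probability of a randomized event whose $P_\pi$-probability is $a$.

**Theorem 5.1** (Length-free preservation). *For every $\pi$, $\nu$ and $r$,*
$$\mathrm{DR}^\star(\nu)\le1-\frac1p\int_0^p\frac{\beta(a)}a\,da.\tag{5}$$
*In particular, with $K:=\mathrm{KL}(P_\nu\|P_\pi)$ and $\delta:=\mathrm{TV}(P_\nu,P_\pi)$,*
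$$\mathrm{DR}^\star(\nu)\le2\sqrt{K/p},\qquad\text{and}\qquad \mathrm{DR}^\star(\nu)\le\frac\delta p\Big(1+\ln\frac p\delta\Big)\quad\text{if }0<\delta\le p.$$
*Equation 5 is sharp. For every $p\in(0,1)$ and every convex nondecreasing $\beta$ with $0\le\beta(a)\le a$, its right side is the supremum of $\mathrm{DR}^\star$ over instances with base success rate $p$ and curve at least $\beta$. The total variation bound is sharp as well.*

The proof is in Appendix C. For comparison, let $\pi$ emit $T$ fair bits, let $\nu$ emit independent bits of mean $\frac12+T^{-3/4}$, and keep $p$ fixed. Then $\mathbb E_\pi\kappa_\nu(S)=(1+2T^{-3/4})^{-T}$, so $\mathrm{DR}(\nu)\to1$. But $K\le4T^{-1/2}$, so $\mathrm{DR}^\star(\nu)\to0$. A measured drop rate near one can therefore be due entirely to how a policy is decoded.

## 6 THE SUCCESS–DIVERGENCE–DROP FRONTIER

We now choose $\nu$ as well. Throughout this section there is a single prompt, $p=V(X)\in(0,1)$, $q:=1-p$, and the Q-function is exact. The results apply to each prompt of a distribution separately.

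Success and drop rate alone do not conflict in this setting. Masking exactly the tokens with $Q=0$ gives success one and drop rate zero. That filter can, however, send most of its probability to outputs the base model almost never produces. We therefore also track the divergences $D_f:=\mathbb E_\pi f(L(S))$ of an in-support output law, for continuous convex $f$ on $[0,\infty)$. The choice $f(x)=x\ln x$ gives the KL divergence.

Apply Section 4 to the base model conditioned on success, for which $L=V/p$, and multiply the thresholds by $p$. For $c\in[0,p)$ this gives the *rising-threshold Q-filter* $\rho_c$. It starts from $\tau=c$. At each state it replaces $\tau$ by the solution $\tau'$ of
$$\sum_{y\in\mathcal A(s)}\pi(y\mid s)\min\{\tau',Q(s,y)\}=\tau,$$
and masks the tokens with $Q(s,y)\le\tau'$.

A *schedule* is a nondecreasing Lipschitz function $F:[0,p]\to[0,1]$ with $F(p)=1$. The seeded intervention $\rho_F$ decodes with $\pi$ with probability $F(0)$, and with $\rho_c$ with probability $F'(c)\,dc$. Define
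$$w(c):=\frac q{(1-c)^2},\qquad R_F(c):=F(c)+(1-c)F'(c),$$
$$\sigma(F):=1-qF(0),\qquad\alpha(F):=\frac1p\int_0^p(1-F)\,w,\qquad\Delta_f(F):=qf(F(0))+\int_0^pf(R_F)\,w.$$

**Theorem 6.1** (Exact worst-case frontier). *Fix $p\in(0,1)$.*

*(i) For every base policy and reward with success probability $p$, and every schedule $F$, the intervention $\rho_F$ has success rate $\sigma(F)$, drop rate at most $\alpha(F)$, and $D_f\le\Delta_f(F)$ for all $f$.*

*(ii) For every $n$, there are a base policy of maximum length $n$ and a reward, with success probability $p$, for which the following holds. For every seeded intervention or causal coupling, there is a schedule $F$ such that its success rate is at most $\sigma(F)$, its drop rate is at least $\alpha(F)-1/n$, and $D_f\ge\Delta_f(F)$ for all $f$.*

Thus one family of filters is minimax optimal for every divergence, and the only design choice is the distribution of the starting threshold. The proof is in Appendices D.1 and D.2. The next two results, proved in Appendix D.3, solve for that distribution.

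**Corollary 6.2** (Improvement without distortion). *For $\sigma\in[p,1]$, the affine schedule with $F(0)=(1-\sigma)/q$ has success rate $\sigma$. Conditional on success, its output has exactly the law of the base model's output conditional on success. Its drop rate is at most*
$$\alpha_0(p,\sigma):=(\sigma-p)\,\frac{\ln(1/q)-p}{p^2}<\frac12.$$
*No smaller bound holds on all instances, for any seeded intervention or causal coupling with these two properties.*

For example, a prompt with $p=0.9$ can be brought to certain success, with no distortion of its successful outputs, at a drop rate below $0.174$.

**Corollary 6.3** (The KL frontier). *Let $\sigma\in(p,1]$ and $0<\alpha\le\alpha_0(p,\sigma)$. There are $A>1$, $\lambda\ge0$ and a schedule $F$ with*
$$R_F(c)=\max\{1,A(1-c)^\lambda\},\qquad\sigma(F)=\sigma,\qquad\alpha(F)=\alpha.$$
*Its value $\Delta_{x\ln x}(F)$ is the least KL budget that allows success rate at least $\sigma$ and drop rate at most $\alpha$ on every instance with base success probability $p$.*

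Finally, these guarantees fail if the threshold does not rise. QFD with threshold $c$ retains the tokens with $Q(s,y)\ge\min\{c,\max_{y'}Q(s,y')\}$.

**Proposition 6.4** (Fixed thresholds). *For every $k\ge1$ there is an instance with $p=1/9$ and maximum length $4k+1$ on which QFD with the exact Q-function behaves as follows. Every fixed or random $c\in(0,p]$ gives KL divergence at least $k/4-\ln2$. Every $c\in(p,1]$ gives drop rate at least $1-1/k$.*

On the same instance, Corollary 6.2 gives certain success with KL divergence $\ln9$ and drop rate below $\frac12$. The proof is in Appendix D.4.

## 7 DISCUSSION

The drop rate of an intervention has two sources: its output distribution, and the way that distribution is sampled. Theorem 4.2 separates them. One can train a policy by any method and then sample it by RTF, which pays only the part that no seeded implementation can avoid. When the exact Q-function is available, the same construction gives the best worst-case trade-off between success, divergence and preservation.

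The results have several limitations. First, we report no experiments. A fine-tuned model far from the base model can have $\mathrm{DR}^\star$ near one, and we do not know its value for the baselines of Anonymous (2026). Second, RTF evaluates both $\pi$ and $\nu$, which for a fine-tuned model means two forward passes per token. Third, Section 6 needs the exact Q-function, and errors in learned values can be amplified during decoding (Rohatgi et al., 2025). Sections 4 and 5 hold for learned policies, but reproduce their errors. Finally, the frontier of Section 6 is a worst-case statement, and a particular instance may admit a better trade-off.

## AI USE STATEMENT

This paper, including its proofs, was produced by a generative AI system. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Filtering low-Q tokens: Improving success rates while preserving base-model successes. Under review at ICLR 2027, 2026. See also arXiv:2612.11172.

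J. Azéma and M. Yor. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 1979.

M. Beiglböck and M. Zona. Pinsker's inequality for adapted total variation. arXiv:2506.22106, 2025. Revised version, including the causal case.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

D. Blackwell and L. E. Dubins. A converse to the dominated convergence theorem. *Illinois Journal of Mathematics*, 7, 1963.

M. Dang, L. Song, H. Zhang, J. Zhao, G. Van den Broeck, and S. Ermon. Mitigating bias in locally constrained decoding via tractable proposals. arXiv:2606.01926, 2026.

L. E. Dubins and D. Gilat. On the distribution of maxima of martingales. *Proceedings of the American Mathematical Society*, 68, 1978.

B.-S. Einbinder, H. Davidov, Y. W. Teh, Y. Gal, and Y. Romano. Selective safety steering via value-filtered decoding. arXiv:2605.14746, 2026.

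L. Fischer and A. Ramdas. Improving Wald's (approximate) sequential probability ratio test by avoiding overshoot. arXiv:2410.16076, 2024.

E. J. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.

S. Mudgal et al. Controlled decoding from language models. arXiv:2310.17022, 2023.

R. M. Neal. Slice sampling. *Annals of Statistics*, 31, 2003.

R. M. Neal. Non-reversibly updating a uniform [0,1] value for Metropolis accept/reject decisions. arXiv:2001.11950, 2020.

K. Park, J. Wang, T. Berg-Kirkpatrick, N. Polikarpova, and L. D'Antoni. Grammar-aligned decoding. *NeurIPS*, 2024.

N. Rimsky et al. Steering Llama 2 via contrastive activation addition. *ACL*, 2024.

D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, and D. J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

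Z. Sun et al. Block verification accelerates speculative decoding. *ICLR*, 2025.

H. Topaloglu. Joint stocking and product offer decisions under the multinomial logit model. *Production and Operations Management*, 22, 2013.

K. Yang and D. Klein. FUDGE: Controlled text generation with future discriminators. *NAACL*, 2021.

## A Related work

Einbinder et al. (2026) and Anonymous (2026) bound the drop rate of a fixed value threshold by Ville's inequality. Local masking is known to distort the conditional distribution of outputs (Park et al., 2024; Dang et al., 2026), whereas reweighting by the exact Q-function samples it correctly (Yang & Klein, 2021). Corollary 6.2 obtains the correct distribution by masking alone.

Writing one distribution as a mixture of nested restrictions of another is classical. It underlies slice sampling (Neal, 2003) and nested assortments in choice models (Topaloglu, 2013). Neal (2020) retains a slice level across Markov chain steps in order to cluster rejections. After a change of variables, our update $g_s(\tau')=\tau$ is the equation by which Fischer & Ramdas (2024) remove overshoot from a sequential test. What we add is that this update decomposes a whole autoregressive law into hard filters, and that the decomposition is optimal on every prefix.

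Speculative decoding couples two models token by token (Leviathan et al., 2023) or after reading a block of draft tokens (Sun et al., 2025). The work nearest to ours is Beiglböck & Zona (2025). They show that the best causal coupling agrees with probability $\mathbb E_\pi m(S)$, and prove the length-free inequality $1-\mathbb E_\pi m(S)\le\sqrt{2K}$. Their coupling inspects the sampled base token and otherwise draws from a residual distribution. A seeded intervention must fix its next-token distribution before the token is drawn, and its optimum $u$ can be strictly below $m$, as in the example of Section 4. Their bounds therefore do not control the drop rate. They also take $\nu$ as given, while Section 6 optimizes over it.

The transform $\beta(a)/a$ is that of the Hardy–Littlewood bound on martingale extrema (Blackwell & Dubins, 1963). Theorem 5.1 shows that this bound, classical for $m$, also holds for the smaller quantity $u$. Our ladders discretize the extremal construction of Dubins & Gilat (1978). The expression $R_F$ has the form of the martingales of Azéma & Yor (1979), and Appendix D.1 is a comparison of experiments in the sense of Blackwell (1953).

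## B Proofs for Section 4

For a reachable prefix $s=s_t$, define $x_t:=L(s_t)$ and $x_{i-1}:=g_{s_{i-1}}(x_i)$. Then $x_0=u(s)$, and $0\le x_i\le L(s_i)$ for all $i$ by equation 3. In particular $u(s)\in[0,1]$.

### B.1 Proof of Theorem 4.1

Fix the prompt and run RTF. We show by induction that, for every reachable $s$,
$$P\big(\text{RTF generates }s\text{ and arrives there with }\tau\in dx\big)=\pi(s)\,\mathbf 1\{0\le x<L(s)\}\,dx.\tag{6}$$
This holds at the prompt, where $L=1$.

Suppose it holds at a state $s$. Except at finitely many points, the derivative of $g_s$ is
$$Z_s(x):=\sum_{y\in\mathcal A(s)}\pi(y\mid s)\,\mathbf 1\{L(sy)>x\},$$
which is positive on $[0,M_s)$. By the change of variables $\tau=g_s(x)$, the probability of generating $s$, not exiting, and updating the threshold into $dx$ is $\pi(s)Z_s(x)\,dx$ on $[0,M_s)$. The token $y\in\mathcal A(s)$ is then drawn with probability $\pi(y\mid s)\mathbf 1\{L(sy)>x\}/Z_s(x)$. The product is equation 6 for $sy$.

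Integrating equation 6 shows that a reachable $s$ is generated with probability $\pi(s)L(s)=\nu(s)$. By equations 3 and 6, an exit at $s$ has probability
$$\pi(s)\big(L(s)-g_s(M_s)\big)=\nu(s)\big(1-\nu(\mathcal A(s)\mid s)\big).$$
Hence for $y\notin\mathcal A(s)$, the prefix $sy$ is generated with probability $\nu(sy)$. RTF then follows $\nu$, so all extensions of $sy$ have the correct probability as well. This covers every prefix. An in-support $\nu$ never exits, so each $\nu_\ell$ is then a hard filter. □

### B.2 Proof of Theorem 4.2

**Lemma B.1** (What each filter keeps). *Let $s$ be reachable. If $\ell<u(s)$, then $\kappa_{\nu_\ell}(s)=1$ and $\nu_\ell(s)\ge\pi(s)$. Otherwise $\kappa_{\nu_\ell}(s)=\nu_\ell(s)=0$.*

*Proof.* Let $\tau_i$ be the threshold on arrival at $s_i$. Since $x_i\le L(s_i)\le M_{s_{i-1}}$, we have $\tau_{i-1}<x_{i-1}$ if and only if there is no exit at $s_{i-1}$ and the updated threshold is below $x_i$.

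If $\ell<x_0$, induction gives $\tau_i<x_i\le L(s_i)$ for all $i$, so every token of $s$ is retained. Conversely, if every token is retained, then $\tau_t<L(s_t)=x_t$, and backward induction gives $\ell<x_0$.

A retained token has removed fraction zero and at least its base probability. A masked token, or any candidate at an exit, has removed fraction one and probability zero. □

**Lemma B.2** (One policy). *For every policy $\mu$, we have $\kappa_\mu(s)\le u_\mu(s)$, where $u_\mu$ is equation 4 with $\nu=\mu$.*

*Proof.* Take $\nu=\mu$. We may assume $\kappa_\mu(s)>0$, so that every $L(s_i)$ is positive. Let $k_i:=\prod_{j>i}(1-\varphi_\mu(y_j\mid s_{j-1}))$. We show by backward induction that $x_i\ge k_iL(s_i)$, which is an equality at $i=t$.

Write $g=g_{s_{i-1}}$ and $M=M_{s_{i-1}}$. Concavity and $g(0)=0$ give $g(z)\ge(z/M)g(M)$ on $[0,M]$. By equations 3 and 1,
$$x_{i-1}\ge g\big(k_iL(s_i)\big)\ge k_i\,\frac{L(s_i)}M\,\mu(\mathcal A(s_{i-1})\mid s_{i-1})\,L(s_{i-1})=k_{i-1}L(s_{i-1}).$$
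At $i=0$ this is the claim. □

*Proof of Theorem 4.2.* By Lemma B.1, RTF keeps $s$ with probability $u(s)$.

Let $(\mu_\omega)$ implement $\nu$. Write $L^\omega$ and $x_i^\omega$ for the quantities built from $\mu_\omega$, so that $\mathbb EL^\omega=L$ and $\mathbb Ex_t^\omega=x_t$. If $\mathbb Ex_i^\omega\le x_i$, then
$$\mathbb Ex_{i-1}^\omega=\sum_y\pi(y\mid s_{i-1})\,\mathbb E\min\{x_i^\omega,L^\omega(s_{i-1}y)\}\le\sum_y\pi(y\mid s_{i-1})\min\{x_i,L(s_{i-1}y)\}=x_{i-1}.$$
With Lemma B.2, this gives $\mathbb E\kappa_{\mu_\omega}(s)\le\mathbb Ex_0^\omega\le u(s)$. Averaging over the successful base completions gives the formula for $\mathrm{DR}^\star$. □

### B.3 Proof of Proposition 4.3

(i) Draw the values $\ell(x)$ independently and uniformly. Consider the success rate of the resulting policy, and $p$ times its drop rate. By Theorems 4.1 and 4.2, their means are $P_\nu(r=1)$ and $p\,\mathrm{DR}^\star(\nu)$. Each is a sum over $x$ of independent terms in $[0,\mathcal D(x)]$, so each has variance at most $\eta^2/2$. For some draw, the two squared deviations therefore sum to at most $\eta^2$.

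(ii) Along a reachable completion $s=s_t$, let
$$d_i:=\sum_y\pi(y\mid s_{i-1})\big(m(s_{i-1})-L(s_{i-1}y)\big)_+,\qquad z_i:=m(s)-\sum_{j>i}d_j.$$
We have $x_t\ge z_t$. If $x_i\ge z_i$, then, because $z_i\le m(s_{i-1})$,
$$x_{i-1}\ge z_i-\sum_y\pi(y\mid s_{i-1})\big(z_i-L(s_{i-1}y)\big)_+\ge z_i-d_i=z_{i-1}.$$
Thus $u(s)\ge m(s)-\sum_id_i$. The term $d_i$ is the conditional mean of the decrease of $m$ at step $i$, so $\mathbb E_\pi\sum_id_i=1-\mathbb E_\pi m(S)$. Taking expectations proves (ii). □

## C Proofs for Section 5

**Lemma C.1** (Dropped sets are unlikely under $\nu$). *For $\ell\in[0,1)$, let $B_\ell$ be the set of reachable completions with $u(s)\le\ell$. Then $P_\nu(B_\ell)\le\ell\,P_\pi(B_\ell)$.*

*Proof.* We use Lemma B.1. For $x\ge\ell$, it gives $P_{\nu_x}(B_\ell)=0$. For $x<\ell$, every reachable completion outside $B_\ell$ has $\nu_x(s)\ge\pi(s)$, so $P_{\nu_x}(B_\ell)\le P_\pi(B_\ell)$. Integrate over $x$ and apply Theorem 4.1. □

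**Definition C.2** (Ladder). *Given $1=a_0>a_1>\dots>a_n>a_{n+1}=0$, the ladder has vocabulary $\{\mathtt{go},\mathtt{eos}\}$, maximum length $n$, and $\pi(\mathtt{go}^j)=a_j$ for $j\le n$. We identify the completion $\mathtt{go}^{j-1}\mathtt{eos}$ with the interval $(a_j,a_{j-1}]$, and $\mathtt{go}^n$ with $(a_{n+1},a_n]$.*

The base probability of a completion is the length of its interval. The completion $(a_j,a_{j-1}]$ has $\mathtt{go}^{j-1}$ as a prefix.

*Proof of Theorem 5.1.* **The general bound.** The ratio $\beta(a)/a$ is nondecreasing and at most one. With $b_\ell:=P_\pi(B_\ell)$, Lemma C.1 gives $\beta(b_\ell)\le P_\nu(B_\ell)\le\ell b_\ell$. Hence $\beta(a)/a\le\ell$ for all $a\in(0,b_\ell]$, and
$$P_\pi(B_\ell,\ r=1)\le\min\{p,b_\ell\}\le\int_0^p\mathbf 1\{\beta(a)/a\le\ell\}\,da.$$
Integrating over $\ell\in[0,1)$ gives $p\,\mathrm{DR}^\star(\nu)\le\int_0^p(1-\beta(a)/a)\,da$, which is equation 5.

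**Total variation.** Since $\delta=\int_0^1(1-\xi)_+$, we have $\beta(a)\ge(a-\delta)_+$. Substituting this in equation 5 gives the bound.

**KL divergence.** Assume $K<\infty$. Then $\xi$ is a probability density on $(0,1)$ and $K=\int\xi\ln\xi$. Let $h(a):=(\ln(p/a))_+$. By Fubini's theorem, $\int_0^p\beta(a)/a\,da=\int\xi h$. For $\theta>0$, the Gibbs variational inequality gives
$$-\theta\int\xi h\le K+\ln\int_0^1e^{-\theta h}=K+\ln\Big(1-\frac{p\theta}{1+\theta}\Big)\le K-p\theta+p\theta^2.$$
By equation 5, $\mathrm{DR}^\star(\nu)\le K/(p\theta)+\theta$. The infimum over $\theta$ is $2\sqrt{K/p}$.

**Sharpness.** Given $p$ and $\beta$, take a ladder that has $p$ among its points and intervals of length at most $\varepsilon$. Let the intervals inside $(0,p]$ be the successes. Define $\nu$ by $\nu(\mathtt{go}^j):=\beta(a_j)$ for $1\le j\le n$.

By convexity and $\beta(1)\le1$, the likelihood ratios of the intervals are nondecreasing from left to right. The curve of this instance is therefore the linear interpolation of $(0,0)$, the points $(a_j,\beta(a_j))$ for $1\le j\le n$, and $(1,1)$. It is at least $\beta$.

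By equation 2, a successful interval $(a_j,a_{j-1}]$ is kept with probability at most $\beta(a_{j-1})/a_{j-1}$. Since $\beta(a)/a$ is monotone with values in $[0,1]$, the resulting Riemann sum exceeds its integral over $(0,p]$ by at most $\varepsilon$. So $\mathrm{DR}^\star(\nu)$ is at least the right side of equation 5 minus $\varepsilon/p$.

Finally, the total variation of an instance is the largest gap between $a$ and its curve at $a$. For $\beta(a)=(a-\delta)_+$ our instance thus has total variation at most $\delta$, which proves the last claim. □

## D Proofs for Section 6

We use repeatedly that $\int_0^pw=p$.

### D.1 Proof of Theorem 6.1(i)

The filter $\rho_c$ is $\nu_{c/p}$ for $L=V/p$. Failing completions have $u=0$, so by Lemma B.1 the filter $\rho_c$ always succeeds. Hence $\rho_F$ has success rate $1-qF(0)$, and likelihood ratio $F(0)$ at every failing completion.

In the rest of the proof, $s$ ranges over successful reachable completions. Put $v_s:=p\,u(s)$ and $H_s(c):=\rho_c(s)/\pi(s)$. Lemma B.1 and Theorem 4.1 give
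$$H_s\ge1\text{ on }[0,v_s),\qquad H_s=0\text{ on }[v_s,p),\qquad\int_0^pH_s=1,\qquad\sum_s\pi(s)H_s(c)=1.\tag{7}$$
We use these facts to write the likelihood ratio of $\rho_F$ at each $s$ as an average of $R_F$. Define
$$\Psi_s(c):=\frac1{1-c}\int_c^pH_s,\qquad\psi_s(c):=\frac{H_s(c)-\Psi_s(c)}{1-c}.$$
The function $\Psi_s$ is absolutely continuous, with $\Psi_s'=-\psi_s$ almost everywhere, $\Psi_s(0)=1$ and $\Psi_s(p)=0$.

For $c<v_s$, equation 7 gives $\int_c^pH_s\le1-c$, so $\Psi_s(c)\le1\le H_s(c)$. For $c\ge v_s$, both functions vanish. Thus $\psi_s$ is a probability density supported on $[0,v_s]$. The last identity in equation 7 gives
$$\sum_s\pi(s)\psi_s(c)=\frac1{1-c}\Big(1-\frac{p-c}{1-c}\Big)=w(c).\tag{8}$$

Integration by parts gives $\int_0^pF'\Psi_s=-F(0)+\int_0^pF\psi_s$. The likelihood ratio of $\rho_F$ at $s$ is therefore
$$F(0)+\int_0^pF'H_s=F(0)+\int_0^pF'\big(\Psi_s+(1-c)\psi_s\big)=\int_0^pR_F\,\psi_s.$$
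By Jensen's inequality and equation 8,
$$D_f\le qf(F(0))+\sum_s\pi(s)\int_0^pf(R_F)\,\psi_s=\Delta_f(F).$$

By Lemma B.1, $\rho_F$ keeps $s$ with probability $F(v_s)$. This is at least $\int F\psi_s$, because $F$ is nondecreasing and $\psi_s$ is supported on $[0,v_s]$. By equation 8, the drop rate is at most $1-\frac1p\int_0^pFw=\alpha(F)$. □

### D.2 Proof of Theorem 6.1(ii)

Take the ladder with $a_j=1-jp/n$ for $j\le n$. Let $\mathtt{go}^n$, the interval $(0,q]$, be its only failure. The base policy has full support. Given an intervention with output law $\nu$, view its likelihood ratio on completions as a step function $\zeta$ on $(0,1]$, and define
$$N(a):=\frac1a\int_0^a\zeta,\qquad N_*(a):=\min_{a\le b\le1}N(b),\qquad F(c):=N_*\Big(\frac q{1-c}\Big).$$
The function $N$ is Lipschitz, constant on $(0,q]$, and monotone on each interval of the ladder. It satisfies $N(1)=1$ and $N(a_j)=L(\mathtt{go}^j)$ for $j\le n$. Hence $N_*$ is nondecreasing, Lipschitz and constant on $(0,q]$, and $F$ is a schedule. Below we substitute $a=q/(1-c)$, for which $da=w(c)\,dc$.

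**Success.** The failure probability is $qN(q)\ge qF(0)$.

**Drop rate.** By equation 2, the success $(a_j,a_{j-1}]$ is kept with probability at most $\min_{i<j}N(a_i)$. This equals $N_*(a_{j-1})$, since $N$ is monotone on each interval. One minus the drop rate is thus at most
$$\frac1n\sum_{j=1}^nN_*(a_{j-1})\le\frac1p\int_q^1N_*+\frac1n=1-\alpha(F)+\frac1n.$$

**Divergence.** Let $\zeta_*(a):=(aN_*(a))'$. It equals $F(0)$ on $(0,q)$, and $R_F(c)$ at $a=q/(1-c)$. Hence $\Delta_f(F)=\int_0^1f(\zeta_*)$.

Consider a component interval of the open set $\{N_*<N\}$. For $a$ in it, the minimum defining $N_*(a)$ is attained at a point where $N_*=N$, which lies at or beyond the right endpoint. So $N_*$ is constant on the component. The functions $aN_*(a)$ and $aN(a)$ agree at both endpoints, including a left endpoint of zero. Therefore $\zeta_*$ equals the average of $\zeta$ on the component.

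Outside the open set these two Lipschitz functions coincide, so $\zeta_*=\zeta$ almost everywhere there. Jensen's inequality gives $\int f(\zeta_*)\le\int f(\zeta)=D_f$. □

### D.3 Proofs of Corollaries 6.2 and 6.3

*Proof of Corollary 6.2.* For the affine schedule, Theorem 4.1 shows that $\rho_F$ is a mixture of $P_\pi$ and $P_\pi(\cdot\mid r=1)$. Its law given success is therefore that of the base model. Since $1-F(c)=(\sigma-p)(p-c)/(pq)$,
$$\alpha(F)=\frac{\sigma-p}{p^2}\int_0^p\frac{p-c}{(1-c)^2}\,dc=\alpha_0(p,\sigma)\le q\sum_{j\ge0}\frac{p^j}{j+2}<\frac12.$$
On the ladder of Appendix D.2, the two required properties force $\zeta=(1-\sigma)/q$ on $(0,q]$ and $\zeta=\sigma/p$ on $(q,1]$. Then $N$ is nondecreasing and affine in $1/a$ on $[q,1]$, so the schedule constructed there is the affine one. The drop rate is thus at least $\alpha_0(p,\sigma)-1/n$, and $n$ is arbitrary. □

*Proof of Corollary 6.3.* Every schedule satisfies $\big(qF(c)/(1-c)\big)'=R_F(c)w(c)$. Integrating gives
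$$\sigma(F)=\int_0^pR_Fw,\qquad\frac{q\,(1-F(c))}{1-c}=\int_c^p(R_F-1)\,w.\tag{9}$$
For $b\in(0,p]$, let $h_b(c):=-\ln(1-\min\{c,b\})$. Equation 9 and Fubini's theorem give
$$\int_0^b(1-F)\,w=\int_0^p(R_F-1)\,h_b\,w.\tag{10}$$

**Existence.** Fix $\lambda\ge0$ and let $R(c):=\max\{1,A(1-c)^\lambda\}$. As $A$ runs over $[1,\infty)$, the integral $\int Rw$ increases continuously and strictly from $p$ to infinity. So a unique $A>1$, continuous in $\lambda$, gives $\int Rw=\sigma$.

Define $F$ by the second identity in equation 9, so that $R_F=R$. Then $F\le1\le R$, whence $F'=(R-F)/(1-c)\ge0$. Also $F(0)=(1-\sigma)/q$ and $F(p)=1$, so $F$ is a schedule.

Let $b:=\max\{c\in[0,p]:A(1-c)^\lambda\ge1\}$. Then $F=1$ on $[b,p]$, and $\ln R=\ln A-\lambda h_b$. By equation 10,
$$p\,\alpha(F)=\int_0^p(R-1)\,h_b\,w\le(\sigma-p)\ln\frac1{1-b}.$$
On $(0,b)$ we have $R(c)\ge((1-c)/(1-b))^\lambda$, while $\int Rw\le1$. This forces $b\to0$ as $\lambda\to\infty$. Thus $\alpha(F)$ is continuous in $\lambda$, equals $\alpha_0(p,\sigma)$ at $\lambda=0$, and tends to zero. Some $\lambda$ therefore gives $\alpha(F)=\alpha$.

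**Optimality among schedules.** Let $G$ be a schedule with $\sigma(G)\ge\sigma$ and $\alpha(G)\le\alpha$. Then
$$\int_0^b(1-G)\,w\le p\alpha=\int_0^b(1-F)\,w,$$
so $\int R_Gh_bw\le\int Rh_bw$ by equation 10. Since $\ln A>0$ and $\lambda\ge0$,
$$\int R_G(\ln R)\,w=\sigma(G)\ln A-\lambda\int R_Gh_bw\ge\int R(\ln R)\,w.$$
Also $G(0)\le F(0)\le1$, so $G(0)\ln F(0)\ge F(0)\ln F(0)$, with $0\ln0=0$. By equation 9, the atom $qG(0)$ and the density $R_Gw$ form a probability distribution, and likewise for $F$. Their relative entropy is nonnegative, so
$$\Delta_{x\ln x}(G)\ge qG(0)\ln F(0)+\int R_G(\ln R)\,w\ge\Delta_{x\ln x}(F).$$

**The minimax value.** For $z>0$, let $\mathcal K(z)$ be the infimum of $\Delta_{x\ln x}(G)$ over schedules with $\sigma(G)\ge\sigma$ and $\alpha(G)\le z$. The objective is convex and the constraints are affine, so $\mathcal K$ is convex. It is finite on $(0,\infty)$, and hence continuous there. By Theorem 6.1(i), the budget $\mathcal K(\alpha)=\Delta_{x\ln x}(F)$ suffices on every instance. By Theorem 6.1(ii), any sufficient budget is at least $\mathcal K(\alpha+1/n)$ for every $n$. Letting $n\to\infty$ completes the proof. □

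### D.4 Proof of Proposition 6.4

The state carries a level $j$, initially $k$. Let $v_j:=jp/k$, and for $1\le j\le k$ let
$$z_j:=\frac p{2k(1-v_{j-1})}\le\frac1{16k}.$$
At each of the first $4k$ steps, while the outcome is undecided, the base model emits one of three tokens:

- `stay`, with probability $\frac12$, leaves the level unchanged;
- `win`, with probability $z_j$, decides success;
- `down`, with probability $\frac12-z_j$, lowers the level by one, and decides failure at level zero.

A decided outcome is followed by `eos`. Let $E$ be the event that the outcome is undecided after $4k$ steps. On $E$, a last token succeeds with probability $v_j$. Since $\frac12v_j+z_j+(\frac12-z_j)v_{j-1}=v_j$, the value at level $j$ is $v_j$.

The event $E$ requires more than $3k$ `stay` tokens. Hoeffding's inequality gives $P_\pi(E)\le e^{-k/2}$.

Under QFD with $c\in(0,p]$, the value stays at least $c$. So level zero is never reached, and `stay` is never masked. The token `win` then has probability at most $2z_j\le1/(8k)$ at each step, and $E$ has probability at least $\frac12$. The same holds for any mixture of such thresholds. By the data-processing inequality applied to $E$, the KL divergence is at least $\frac12\ln(1/P_\pi(E))-\ln2\ge k/4-\ln2$.

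If $c>p$, QFD retains only `win` at the first step. Its drop rate is $1-z_k/p\ge1-1/k$. □
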